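# Can the cluster-average treatment effect be estimated when some clusters recruit nobody? Sharp limits for parallel cluster randomized trials with a baseline period

Claude

*Autonomous unpublished manuscript*

Short Title: "Empty clusters in PB-CRTs"

**Abstract**

Inverse cluster size weighting is the standard way to estimate the cluster-average treatment effect (cATE) under informative cluster sizes, but it needs an outcome from every cluster. We study parallel cluster randomized trials with a baseline period (PB-CRTs) in which participants arrive at random, at latent rates that may be related to the outcomes. The usual weighted estimators are then inconsistent. Under the standard Poisson-gamma recruitment model, the minimax error for the cATE decays only logarithmically in the number of clusters $I$, even though the participant-average treatment effect (pATE) is estimable at rate $I^{-1/2}$. We construct a tuning-free confidence interval that is valid in finite samples, however recruitment rates vary between clusters, periods and arms. Suppose that clusters recruit at steady rates and that the expected total cluster size $\lambda$ satisfies $P(\lambda\le x)\sim cx^a$ near zero. The expected length of the interval is then asymptotically at most $2\,\Gamma(a+1)^2\,P(\lambda\le 4/\log I)$. For heavy-tailed sizes we prove that this is optimal, including the constant. In that setting, a baseline period as long as the follow-up period is worth as much as squaring the number of clusters.

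# 1. Introduction

Cluster sizes in a cluster randomized trial are informative when they are associated with the treatment effect. The pATE and cATE then differ, and the analysis must be chosen to match the estimand (Kahan et al., 2023; X. Wang et al., 2022). The accepted way to target the cATE is to weight by inverse cluster size (Williamson et al., 2003).

Lee and Li (2024) studied this question for PB-CRTs. They showed that the weighted independence estimating equation (IEEw) and the weighted fixed-effects model (FEw) are unbiased and consistent for the cATE. Related work covers stratification, covariate adjustment and stepped-wedge designs (Bugni et al., 2025; Fang et al., 2025; B. Wang et al., 2024). These methods rely on cluster or cluster-period means, and so presuppose that those means exist.

When participants are recruited as they present, some of the means will not exist. Empty clusters are a recognized problem in trials (Giraudeau & Ravaud, 2009). They also occur in large communities when the outcome is defined only for incident cases or a small subgroup. If size is informative, the clusters that go unobserved are precisely the atypical ones. Both ingredients appear in Lee and Li (2024). Their simulation draws sizes from a Poisson mixture whose components have different effects, and their case study is restricted to clusters observed in both periods.

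This article determines what can be learned about the cATE in this situation, and what the baseline period contributes. We show that:

i. no estimator of the cATE attains a polynomial rate under Poisson-gamma recruitment, even if the recruitment distribution is known and the effect is a smooth function of size (Theorem 1);

ii. a single confidence interval is valid for all joint distributions of rates and outcomes, and adapts to the difficulty of each (Theorem 2);

iii. the shortest attainable length has an explicit asymptotic form, which that interval attains (Theorem 3);

iv. a PB-CRT with $I$ clusters and two equal periods matches a parallel trial without baseline (P-CRT) with $I^2$ clusters (Corollary 1).

The closest earlier work is Greenshtein and Ritov (2022), who considered survey strata with Poisson sizes and binary outcomes. They proved identification and consistency of the nonparametric maximum likelihood estimator, noted that convergence can be arbitrarily slow, and sketched a confidence interval. Ali (2026) found the leading term of the logarithm of the minimax risk for a mean latent proportion over a class of Poisson mixtures. McGee et al. (2020) studied informatively empty clusters in multigenerational studies. To our knowledge, none of these works gives the optimal length of a confidence interval or uses a baseline period.

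Several of our tools come from the unseen species problem. These include one-sided moment bounds and quadrature (Chao, 1984; Harris, 1959; Mao & Lindsay, 2007), oscillating count weights (Orlitsky et al., 2016), and lower bounds by moment matching and complex analysis (Polyanskiy & Wu, 2019; Wu & Yang, 2019). Projecting a confidence set for a mixture onto a functional is the $F$-localization of Ignatiadis and Wager (2022). Our contributions are the sharp length, the lower bounds, and weights that extract the full value of the baseline without assuming any relation between the periods.

We define the estimands in Section 2 and the methods in Section 3. Section 4 treats point estimators and Section 5 evaluates the interval. We close with an illustration (Section 6) and a discussion (Section 7). All proofs are in the Appendix.

# 2. Potential outcomes framework & estimands

Consider a cross-sectional PB-CRT with an even number $I$ of clusters, a baseline period $j=0$ and a follow-up period $j=1$. Cluster $i$ has the following latent characteristics:

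- recruitment rates $\lambda_{i0},\lambda_{i1}(0),\lambda_{i1}(1)\ge0$, with finite means;
- outcome distributions $U_i=\{F_{i0},F_{i1}(0),F_{i1}(1)\}$ on $[0,1]$.

Outcomes may thus be binary, or continuous scores rescaled to $[0,1]$. The characteristics are independent and identically distributed across clusters, with law $P$.

A random half of the clusters receive $S_i=1$ and the rest $S_i=0$. Given the characteristics and $S_i=z$, the sizes $K_i=(K_{i0},K_{i1})$ are independent Poisson variables with means $\lambda_{i0}$ and $\lambda_{i1}(z)$. The outcomes are independent draws from $F_{i0}$ and $F_{i1}(z)$. We write $\bar Y_{ij}$ for the cell mean, set to $0$ if the cell is empty.

Let $\mathcal M$ be the set of all such laws. It allows any dependence between rates and outcomes, any change in rates between periods, and any effect of treatment on the recruitment rate. Let $\mu_i(z)$ be the mean of $F_{i1}(z)$ and put $\tau_i=\mu_i(1)-\mu_i(0)$. The estimands are:

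a. **cluster-average treatment effect:** $\quad cATE=E[\tau_i]$;

b. **participant-average treatment effect**, when $\lambda_{i1}(0)=\lambda_{i1}(1)=\lambda_{i1}$: $\quad pATE=E[\lambda_{i1}\tau_i]/E[\lambda_{i1}]$.

These are the quantities that Lee and Li (2024, Section 6) use as the true values in their simulation.

For $q\in(0,1]$, the submodel $\mathcal M_q$ of *steady recruitment* consists of the laws with
$$\lambda_{i1}(0)=\lambda_{i1}(1)=q\lambda_i,\qquad \lambda_{i0}=(1-q)\lambda_i,\qquad \lambda_i>0 .$$
Here $\lambda_i$ is the expected total size and $q$ is the share of recruitment in the follow-up period. Equal periods give $q=1/2$, and $q=1$ is a P-CRT.

An interval is *valid* on a model if it covers the cATE with probability at least $1-\alpha$ under every law in that model. We fix $\alpha\in(0,1/2)$ and write $|C|$ for the length of an interval $C$.

# 3. Analytic methods

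## 3.1 Standard estimators

The IEE and IEEw estimators compare weighted averages of $\bar Y_{i1}$ between arms. The FE and FEw estimators do the same with $\bar Y_{i1}-\bar Y_{i0}$ (Lee & Li, 2024, Section 4). Table 1 lists their cluster weights $v_i$. A cluster that lacks a required cell receives weight zero.

## 3.2 Count weights

For a bounded function $g(k_0,k_1)$, let $\bar g(\lambda_0,\lambda_1)$ be its expectation at independent Poisson counts with means $\lambda_0$ and $\lambda_1$. If $g(k_0,0)=1$ for every $k_0$, then the weight $1-g$ vanishes on empty follow-up cells, and
$$E\big[\{1-g(K_i)\}\bar Y_{i1}\mid S_i=z\big]=E\big[\{1-\bar g(\lambda_{i0},\lambda_{i1}(z))\}\,\mu_i(z)\big]. \tag{3.1}$$
The same identity holds with $1-\bar Y_{i1}$ and $1-\mu_i(z)$.

Suppose that $\bar g\ge0$ at all pairs of rates, so that no kind of cluster is over-represented. The two identities then bound $E[\mu_i(z)]$ from below and above, with a gap of $E[\bar g]$. The choice $g=1\{k_1=0\}$ gives the worst-case bounds of Manski (1989), whose gap does not shrink with $I$. Better choices let $g$ oscillate while keeping $\bar g$ nonnegative.

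## 3.3 A projection interval

The following interval exploits such weights without having to select them. For an integer $M\ge1$, let $K_i\wedge M$ denote the two counts, each capped at $M$. For $k\in\{0,\dots,M\}^2$ define
$$p_z(k,1)=E[1\{K_i\wedge M=k\}\bar Y_{i1}\mid S_i=z],$$
$$p_z(k,0)=E[1\{K_i\wedge M=k\}(1-\bar Y_{i1})\mid S_i=z].$$
Each $p_z$ is a probability vector. Let $\hat p_z$ be its sample analogue in arm $z$, and let $p'_z$ be its value under a candidate law $P'$. Put
$$H_M^2(p,p')=\sum_{z,k,y}\Big\{\sqrt{p_z(k,y)}-\sqrt{p'_z(k,y)}\Big\}^2,\qquad r_M=\frac{8(M+1)^4}{\alpha I}.$$
The *projection interval* is
$$C_I=\big\{cATE(P'):\ P'\in\mathcal M,\ \ H_M^2(\hat p,p')\le r_M\text{ for every }M\ge1\big\}.$$
The constraints are convex in $P'$ and the cATE is linear in $P'$. Hence $C_I$ is an interval, possibly empty. It does not use $q$ or any other feature of the true law.

# 4. Convergence of different estimators

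## 4.1 Standard estimators

Under steady recruitment, each standard estimator converges to $E[w(\lambda_i)\tau_i]/E[w(\lambda_i)]$, with $w$ as in Table 1 (Appendix A.1).

Table 1. Cluster weights and implied estimand weights under $\mathcal M_q$, with $q<1$ for FE and FEw.

| Method | Cluster weight $v_i$ | Estimand weight $w(\lambda)$ |
|---|---|---|
| IEE | $K_{i1}$ | $q\lambda$ |
| IEEw | $1\{K_{i1}\ge1\}$ | $1-e^{-q\lambda}$ |
| FE | $K_{i0}K_{i1}/(K_{i0}+K_{i1})$ | $q(1-q)(\lambda-1+e^{-\lambda})$ |
| FEw | $1\{K_{i0}\ge1,\ K_{i1}\ge1\}$ | $(1-e^{-q\lambda})(1-e^{-(1-q)\lambda})$ |

The IEE remains consistent for the pATE, at rate $I^{-1/2}$ if $E[\lambda_i^2]<\infty$. The IEEw and FEw are in general inconsistent for the cATE. Their limits depend on how long the trial recruits, much as the limit of a mixed-effects estimator depends on the intracluster correlation.

## 4.2 Arbitrary estimators

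No other estimator restores the usual rate. This is so even in the Poisson-gamma model commonly used to predict recruitment (Anisimov & Fedorov, 2007).

**Theorem 1.** *Fix $a,\eta>0$, $q\in(0,1]$ and an integer $s\ge0$. Let $\mathcal P_s$ consist of the laws in $\mathcal M_q$ under which $\lambda_i$ is gamma distributed with shape $a$ and rate $\eta$, and the curve $\lambda\mapsto E[\tau_i\mid\lambda_i=\lambda]$ and its first $s$ derivatives are bounded by one in absolute value. There is $c_0>0$ such that every sequence of estimators $\hat\delta_I$ satisfies*
$$\liminf_{I\to\infty}\ \sup_{P\in\mathcal P_s}P\Big\{|\hat\delta_I-cATE|\ge c_0(\log I)^{-a-s}\Big\}\ge\tfrac12 .$$

For $s=0$, the midpoint of $C_I$ attains this rate with probability at least $1-2\alpha$, by Theorems 2(a) and 3(a).

# 5. Evaluation of the projection interval

## 5.1 Validity and adaptation

Given $P$, let $P^\circ$ be the law that keeps the rates, sets all baseline outcomes to $0$, and replaces $F_{i1}(z)$ by a point mass at a Bernoulli$(\mu_i(z))$ draw. The laws $P$ and $P^\circ$ have the same distribution of rates, the same mean follow-up outcomes given the rates, and the same cATE.

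**Theorem 2.**

*(a) For every $I$, the interval $C_I$ is valid on $\mathcal M$.*

*(b) If the follow-up rates are almost surely positive, then $E|C_I|\to0$. If they take finitely many positive values, then $E|C_I|=O(I^{-1/2})$.*

*(c) Let $P\in\mathcal M$, and let $M$ satisfy $P(\max_jK_{ij}\ge M\mid S_i=z)\le r_M$ for $z=0,1$. There is a number $w$ with two properties. First, $P(|C_I|\le w)\ge1-\alpha$. Second, every interval that is valid on $\mathcal M$ and uses at most $\alpha^3I/\{96(M+1)^4\}$ clusters has expected length at least $(1-2\alpha)w$ under $P^\circ$.*

When sizes have exponential tails, one can take $M=O(\log I)$ in (c). So for any such distribution of rates and any dependence of mean outcomes on them, $C_I$ is optimal in the sense of (c) up to a factor $O(\log^4I)$ in the number of clusters.

## 5.2 The shortest attainable length

Now let the true law belong to $\mathcal M_q$. We use two conditions.

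**(R)** For some $a,c>0$, $\ P(\lambda_i\le x)\sim cx^a$ as $x\downarrow0$.

**(D)** The joint law of $(\lambda_i,U_i)$ is bounded below by a product measure $\gamma(\lambda)\,d\lambda\otimes\pi$. Here $\pi$ is a probability measure, $\gamma$ is continuous and positive on $(0,\infty)$, and
$$\gamma(\lambda)\sim ca\lambda^{a-1}\ \text{ as }\lambda\downarrow0,\qquad \eta_0:=\limsup_{\lambda\to\infty}\frac{\log\{1/\gamma(\lambda)\}}{\lambda}<\infty .$$

Condition (D) holds if $\lambda_i$ has such a density and is independent of $U_i$. It also covers informative sizes. For example, $U_i$ may take finitely many values whose probabilities given $\lambda_i$ are continuous on $[0,\infty)$ and bounded away from zero.

Heavy-tailed densities, such as the log-logistic and beta prime, have $\eta_0=0$. A gamma density with rate $\eta$ has $\eta_0=\eta$. Define
$$W_I=2\,\Gamma(a+1)^2\;P\Big(\lambda_i\le\frac4{\log I}\Big),\qquad \kappa(\eta)=\frac{\log(2\sqrt{1+\eta}-1)}{\eta},\qquad\kappa(0)=1 .$$

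**Theorem 3.** *Let $P\in\mathcal M_q$ satisfy (R).*

*(a) The projection interval satisfies $E|C_I|\le\{1+o(1)\}W_I$. The $o(1)$ term does not depend on the outcome distributions.*

*(b) Suppose that (D) also holds. Let $C_I'$ be any sequence of intervals valid on $\mathcal M_q$. Then, for every $\varepsilon>0$,*
$$\liminf_{I\to\infty}P\big\{|C'_I|\ge(1-\varepsilon)\,\kappa(\eta_0)^a\,W_I\big\}\ge1-2\alpha ,$$
*and $E|C_I'|\ge\{1-\alpha-o(1)\}\,\kappa(\eta_0)^aW_I$.*

When $\eta_0=0$ the two parts match. The projection interval has expected length at most $\{1+o(1)\}W_I$, and no valid interval is shorter than $(1-\varepsilon)W_I$ with probability above $2\alpha+o(1)$. The optimal length is therefore set by the proportion of clusters expected to recruit fewer than $4/\log I$ participants over the whole trial.

The competitors in (b) may assume steady recruitment with known $q$, whereas $C_I$ remains valid when that assumption fails. When $\eta_0=0$, the assumption thus has no first-order value. The lower bound also applies when sizes are in fact non-informative, because the data cannot rule out a small group of atypical clusters.

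Since $\lambda_{i1}=q\lambda_i$, we can write
$$W_I=2\,\Gamma(a+1)^2\,P\Big\{\lambda_{i1}\le\frac{4}{\log(I^{1/q})}\Big\}.$$
Applying Theorem 3 with the given $q$, and again with $q=1$, yields the following.

**Corollary 1.** *Under (R) and (D) with $\eta_0=0$, a PB-CRT with $I$ clusters has asymptotically the same optimal length as a P-CRT with the same follow-up period and $I^{1/q}$ clusters. For equal periods, that number is $I^2$.*

This gain comes from baseline counts, not baseline outcomes. The key step is to construct weights for which
$$\bar g(\lambda_0,\lambda_1)=\Big[1-\frac{\lambda_1}{q\lambda}\{1-\varphi(t\lambda)\}\Big]^2,\qquad\lambda=\lambda_0+\lambda_1, \tag{5.1}$$
where $\varphi$ is a normalized Bessel function and $t\approx\frac14\log I$. Being a square, (5.1) is nonnegative at all rates, which gives validity. Under steady recruitment it reduces to $\varphi(t\lambda)^2$, which involves only the total rate.

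# 6. Illustration

Let the follow-up rates be exponential with mean 10, and let the baseline period have the same length. Then $1/11$ of the follow-up cells are empty, and FEw discards 13.4% of the clusters.

Suppose that $\tau_i=0.2+0.3e^{-\lambda_{i1}/2}$, so that the cATE is $0.25$. By Table 1, IEEw converges to $0.234$ and FEw to $0.228$. The relative biases are about $-6\%$ and $-9\%$.

Here $a=1$ and $\kappa(\eta_0)=\kappa(0.05)=0.96$, so the constants in Theorem 3 differ by about 4%. Table 2 gives $W_I$. These are leading asymptotic terms, not finite-sample lengths. For comparison, the worst-case bounds have width $2/11=0.182$.

Table 2. Values of $W_I$.

| Design | $I=100$ | $I=10{,}000$ |
|---|---|---|
| P-CRT | 0.166 | 0.085 |
| PB-CRT | 0.085 | 0.043 |

# 7. Discussion

The pATE and cATE are usually presented as equally accessible targets, to be chosen on scientific grounds. Random recruitment breaks this symmetry. A cluster that seldom recruits has little weight in the pATE but full weight in the cATE. Its effect must be extrapolated from other clusters, and Theorems 1 and 3 quantify the cost.

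The baseline period can work in either direction. FEw loses additional clusters through empty baseline cells. The projection interval instead uses baseline counts to tell persistently small clusters from those that were empty by chance.

Our results have several limitations.

- They assume bounded outcomes, Poisson counts given the latent rates, and no outcome-dependent selection of participants within a cluster. Overdispersion through random rates is allowed, but recruitment quotas are not.
- The constant in Theorem 3 is exact only when $\eta_0=0$. For gamma rates, a factor $\kappa(\eta)^a$ separates the bounds.
- We have no closed form for the optimal length when the rates are bounded or their ratio between periods varies across clusters. Theorem 2 still applies in those cases.
- The radii $r_M$ were chosen to keep the proofs short and are far too conservative for small trials. Practical use would require sharper calibration.

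## 7.1 Conclusions

When empty cells are plausible and sizes may be informative, inverse size weighting does not deliver the cATE, and in general no method does so at the usual rate. Valid inference remains possible, and its best attainable precision depends on each cluster's expected recruitment over both periods. Trials that target the cATE should therefore retain the recruitment counts of every randomized cluster in every period, including the zeros.

# A Appendix

Throughout, $\ell=\log I$, and $C$ denotes a positive constant that does not depend on $I$, $n$ or $k$. We write $G_\eta$ for the gamma distribution with shape $a$ and rate $\eta$.

## A.1 Derivation of Table 1

By the law of large numbers, the $v_i$-weighted average of $\bar Y_{i1}$ in arm $z$ converges to $E[w(\lambda_i)\mu_i(z)]/E[w(\lambda_i)]$, where $w(\lambda)=E[v_i\mid\lambda_i=\lambda]$. The baseline averages have the same limit in both arms and cancel.

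Only the FE weight needs comment, and we set it to zero when both cells are empty. Given $T_i=K_{i0}+K_{i1}\ge1$, the count $K_{i1}$ is binomial$(T_i,q)$, so $E[v_i\mid T_i]=q(1-q)(T_i-1)$. Finally, $E[(T_i-1)_+\mid\lambda_i=\lambda]=\lambda-1+e^{-\lambda}$.

## A.2 Classical facts

We use the following properties of the Laguerre polynomials $L_n^{(a)}$ and Bessel functions $J_a$ (Szegő, 1975; Watson, 1944). Write $L_n=L_n^{(0)}$.

**(F1)** For $a,x\ge0$, $\ |L_n^{(a)}(x)|\le\binom{n+a}{n}e^{x/2}$. Also $L_n^{(a)}(0)=\binom{n+a}n\sim n^a/\Gamma(a+1)$ and $\frac{d}{dx}L_n^{(a)}=-L_{n-1}^{(a+1)}$.

**(F2)** If $T$ is Poisson with mean $\lambda$, then $E[L_T(x)]=J_0(2\sqrt{x\lambda})$.

**(F3)** For $a>0$ and any polynomial $f$ of degree at most $n$,
$$\int f(\lambda)L_n^{(a)}(\eta\lambda)\,dG_\eta=f(0).$$
This follows from the orthogonality of $L_n^{(a)}$ under the weight $x^ae^{-x}$, together with $L_n^{(a)}=\sum_{k\le n}L_k^{(a-1)}$.

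**(F4)** For $a>0$ let
$$\varphi(x)=\Gamma(a+1)\,x^{-a/2}J_a(2\sqrt x)=a\int_0^1(1-v)^{a-1}J_0(2\sqrt{vx})\,dv .$$
Then $\varphi(0)=1$ and $\varphi(x)^2\le C(1+x)^{-a-1/2}$. Since $\int_0^\infty J_a(u)^2\,du/u=1/(2a)$,
$$\int_0^\infty\varphi(x)^2\,ax^{a-1}dx=\Gamma(a+1)^2 .$$

**(F5)** The Gauss–Radau rule for $G_\eta$ is a probability measure $Q_n$ supported on $0$ and the $n$ zeros $x_1,\dots,x_n$ of $L_n^{(a)}(\eta\,\cdot)$. It agrees with $G_\eta$ on polynomials of degree at most $2n$.

We need two consequences of (F5). First, applying the rule to $L_n^{(a)}(\eta\,\cdot)$ and using (F3) gives $Q_n\{0\}=1/\binom{n+a}n$.

Second, $\int\lambda^jdQ_n\le\int\lambda^jdG_\eta$ for every $j$. Indeed, on $[0,\infty)$ the difference between $\lambda^j$ and its Hermite interpolant equals a nonnegative divided difference times $\lambda\prod_m(\lambda-x_m)^2$. Summing the exponential series gives
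$$\int e^{\beta\lambda}dQ_n\le\int e^{\beta\lambda}dG_\eta\qquad(0\le\beta<\eta).$$

## A.3 Three lemmas

**Lemma 1.** *Suppose that $g$ depends only on $k\wedge M$, that $g(k_0,0)=1$, that $|g|\le B$, and that $\bar g\ge-\epsilon$ on $[0,\infty)^2$ for some $\epsilon\ge0$. Then, under any $P\in\mathcal M$,*
$$E|C_I|\le\sum_{z=0}^1E\big[\bar g(\lambda_{i0},\lambda_{i1}(z))\big]+4\epsilon+16(1+B)\sqrt{r_M}.$$

*Proof.* Each $\hat p_z(k,y)$ is an average of $I/2$ independent variables in $[0,1]$. Its variance is therefore at most $2p_z(k,y)/I$. There are $4(M+1)^2$ entries, and $(\sqrt{\hat p}-\sqrt p)^2\le(\hat p-p)^2/p$ whenever $p>0$. Entries with $p=0$ contribute nothing. Hence
$$E[H_M^2(\hat p,p)]\le\frac{8(M+1)^2}{I}=\frac{\alpha\, r_M}{(M+1)^2}. \tag{A.1}$$

Put $A_{zy}(P)=\sum_k\{1-g(k)\}p_z(k,y)$. By (3.1), every $P'\in\mathcal M$ satisfies
$$A_{z1}(P')-\epsilon\le E_{P'}[\mu_i(z)]\le1-A_{z0}(P')+\epsilon .$$
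Let $D=\sqrt{r_M}+H_M(\hat p,p)$. If $P'$ meets the constraints defining $C_I$, then $H_M(p',p)\le D$. The $\ell^1$ distance between $p_z'$ and $p_z$ is then at most $2D$, so
$$|A_{zy}(P')-A_{zy}(P)|\le2(1+B)D .$$
By (3.1), $1-A_{z0}(P)-A_{z1}(P)=E[\bar g(\lambda_{i0},\lambda_{i1}(z))]$. All admissible values of $E_{P'}[\mu_i(z)]$ therefore lie in one interval of length
$$E[\bar g(\lambda_{i0},\lambda_{i1}(z))]+2\epsilon+4(1+B)D .$$
Sum over $z$, and note that $E[D]\le2\sqrt{r_M}$ by (A.1). ∎

**Lemma 2.** *Fix $a>0$ and $q\in(0,1]$. Let $f_t(\lambda_0,\lambda_1)$ be either the right side of (5.1), taken as $1$ at the origin, or $\varphi(t\lambda_1)^2$. There is a sequence $t_I\sim\ell/4$ such that, under any $P\in\mathcal M$,*
$$E|C_I|\le\sum_{z=0}^1E\big[f_{t_I}(\lambda_{i0},\lambda_{i1}(z))\big]+o(\ell^{-a}).$$
*The remainder depends on $P$ only through $E[\lambda_{i0}]$.*

*Proof.* **Step 1: a square root of $f_t$.** For $t>0$ define
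$$b(T)=a\int_0^1(1-v)^{a-1}L_T(2tv)\,dv .$$
By (F1), $b(0)=1$ and $|b|\le e^t$. By (F2) and (F4), $E[b(T)]=\varphi(2t\lambda)$ when $T$ is Poisson with mean $\lambda$.

For the first form of $f_t$, let $T=k_0+k_1$ and put
$$d(k_0,k_1)=1-\frac{k_1}{qT}\{1-b(T)\},\qquad d(0,0)=1 .$$
Given $T\ge1$, the ratio $K_1/T$ has mean $\lambda_1/\lambda$. Hence
$$\bar d(\lambda_0,\lambda_1)=1-\frac{\lambda_1}{q\lambda}\{1-\varphi(2t\lambda)\}.$$
For the second form, put $d(k_0,k_1)=b(k_1)$. In both cases $d(k_0,0)=1$, $|d|\le3e^t/q$, and $\bar d(\lambda_0/2,\lambda_1/2)^2=f_t(\lambda_0,\lambda_1)$.

**Step 2: squaring.** Assign each participant to one of two groups by a fair coin, so that $K=K'+K''$. Define
$$g_1(k)=E[d(K')\,d(K'')\mid K=k].$$
For Poisson counts, $K'$ and $K''$ are independent and have half the original rates. Therefore $\bar g_1=f_t$. Moreover $g_1(k_0,0)=1$ and $|g_1|\le B:=9e^{2t}/q^2$.

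**Step 3: capping.** For $\rho\in(0,1)$ put
$$g_2(k)=g_1(k)\rho^{k_0+k_1}+1\{k_1=0\}(1-\rho^{k_0}).$$
Then $g_2(k_0,0)=1$, and
$$\bar g_2(\lambda_0,\lambda_1)=e^{-(1-\rho)(\lambda_0+\lambda_1)}f_{\rho t}(\lambda_0,\lambda_1)+e^{-\lambda_1}\{1-e^{-(1-\rho)\lambda_0}\}.$$
Thus $0\le\bar g_2\le f_{\rho t}+(1-\rho)\lambda_0$.

Let $g=g_2$ when $\max(k_0,k_1)<M$, and $g=1\{k_1=0\}$ otherwise. Then $|g-g_2|\le B\rho^M$, so Lemma 1 applies to $g$ with $\epsilon=B\rho^M$.

**Step 4: parameters.** For large $I$ take
$$t=\ell/4-\sqrt\ell,\qquad\rho=1-\ell^{-a-1},\qquad M=\lceil\ell^{a+2}\rceil,\qquad t_I=\rho t .$$
Then $B=9q^{-2}I^{1/2}e^{-2\sqrt\ell}$ and $\rho^M\le1/I$. Each of $\epsilon$, $(1+B)\sqrt{r_M}$ and $(1-\rho)E[\lambda_{i0}]$ is $o(\ell^{-a})$. ∎

**Lemma 3.** *Let $\Delta$ be a signed measure on $[0,\infty)$. Suppose that $\int e^{\beta\lambda}d|\Delta|\le A$ for some $\beta>0$, and that $\int\lambda^jd\Delta=0$ for $0\le j<N$. Put $\Delta_k=\int e^{-\lambda}\lambda^k/k!\;d\Delta$. For $1\le\rho<1+\beta$,*
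$$\sum_{k\ge0}\Delta_k^2\,\rho^{2k}\le A^2\vartheta^{2N},\qquad\vartheta=\max\Big\{\frac{\rho+1}{\rho+1+2\beta},\ \frac{\rho-1}{1+2\beta-\rho}\Big\}<1 .$$

*Proof.* The function $\Phi(u)=\int e^{(u-1)\lambda}d\Delta$ is analytic and bounded by $A$ on the half-plane $\operatorname{Re}u<1+\beta$. It has a zero of order at least $N$ at $u=1$, and its Taylor coefficients at $0$ are the $\Delta_k$.

The map $\psi(u)=(u-1)/(1+2\beta-u)$ sends this half-plane onto the unit disc, with $\psi(1)=0$. The Schwarz lemma gives $|\Phi|\le A|\psi|^N$.

On the circle $|u|=\rho$, the quantity $|\psi|^2$ is a ratio of affine functions of $\operatorname{Re}u$. It is therefore largest at $u=\rho$ or $u=-\rho$, which gives $|\psi|\le\vartheta$. Parseval's identity on this circle completes the proof. ∎

## A.4 Proof of Theorem 1

Define
$$m(\lambda)=c_1n^{-s}\,\frac{L_n^{(a)}(2\eta\lambda)\,e^{-\eta\lambda}}{\binom{n+a}n}.$$
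By (F1), its derivative of order $r\le s$ is bounded by $Cc_1n^{r-s}$. Choose $c_1>0$, independent of $n$, so that all these bounds are at most one.

Since $e^{-\eta\lambda}dG_\eta=2^{-a}dG_{2\eta}$, (F3) shows that every polynomial $f$ of degree at most $n$ satisfies
$$\int fm\,dG_\eta=\epsilon_nf(0),\qquad\epsilon_n=\frac{c_12^{-a}n^{-s}}{\binom{n+a}n}\asymp n^{-a-s}.$$
Hence $\Delta=m\,G_\eta-\epsilon_n\delta_0$, where $\delta_0$ is the point mass at $0$, has vanishing moments up to order $n$. For each $\beta<\eta$, the integral $\int e^{\beta\lambda}d|\Delta|$ is bounded uniformly in $n$.

Fix outcome distributions $F_-$ and $F_+$ with means $1/4$ and $3/4$. Let $F_{i0}$ and $F_{i1}(0)$ be a fixed distribution with mean $1/2$. Define two laws in $\mathcal P_s$ by letting $F_{i1}(1)\in\{F_-,F_+\}$ with
$$P_0\{F_{i1}(1)=F_+\mid\lambda_i\}=\tfrac12,\qquad P_1\{F_{i1}(1)=F_+\mid\lambda_i\}=\tfrac12\{1+m(\lambda_i)\}.$$
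Their cATEs differ by $\epsilon_n/4$.

Suppose we reveal the total count $T_i$ and, when $T_i\ge1$, the distribution $F_{i1}(1)$. The data are generated from this information in the same way under both laws. The $\chi^2$ divergence for one cluster is therefore at most
$$\sum_{k\ge1}\frac{\Delta_k^2}{P(T_i=k)} .$$
Choose $\rho$ and $\beta$ with $\sqrt{1+\eta}<\rho<1+\beta<1+\eta$. The count $T_i$ is negative binomial, so $1/P(T_i=k)\le C\rho^{2k}$. By Lemma 3, the divergence is at most $C\vartheta^{2n}$.

Take $n=\lceil\ell/\log(1/\vartheta)\rceil$. The divergence is then $O(I^{-2})$, so the total variation distance between the two trials tends to zero. Consequently any estimator errs by at least $\epsilon_n/8\asymp\ell^{-a-s}$, with probability at least $1/2-o(1)$, under one of the two laws. ∎

## A.5 Proof of Theorem 2

**(a)** By (A.1) and Markov's inequality, the true law violates the constraint at level $M$ with probability at most $\alpha/(M+1)^2$. These probabilities sum to less than $\alpha$.

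**(b)** For the first claim, apply Lemma 2 with $a=1$ and $f_t=\varphi(t\lambda_1)^2$, and use dominated convergence.

For the second, let $x_1,\dots,x_d$ be the possible follow-up rates in either arm, and write
$$\prod_{j=1}^d(1-\lambda/x_j)^2=\sum_kc_k\lambda^k .$$
Put $g(k_0,k_1)=k_1!\,c_{k_1}$, which is zero for $k_1>2d$. Then $\bar g=e^{-\lambda_1}\prod_j(1-\lambda_1/x_j)^2$. This function is nonnegative and vanishes almost surely under $P$. Apply Lemma 1 with $M=2d+1$ and $\epsilon=0$.

**(c)** Write $r=r_M$. Let $w$ be the length of the interval
$$\Theta=\{cATE(P'):P'\in\mathcal M,\ H_M(p',p)\le2\sqrt r\}.$$
With probability at least $1-\alpha$ we have $H_M(\hat p,p)\le\sqrt r$, and then $C_I\subseteq\Theta$. This proves the first property.

Take any $P'$ in the definition of $\Theta$. Merging cells cannot increase the Hellinger distance. In each arm, $P'$ therefore gives the event $\{\max_jK_{ij}\ge M\}$ probability at most $(\sqrt r+2\sqrt r)^2=9r$. Without capping, the squared distance between $p$ and $p'$, summed over both arms, is thus at most
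$$4r+2(r+9r)=24r .$$

Under $P^\circ$, the data from one cluster in arm $z$ are equivalent to one draw from the uncapped $p_z$. The same holds for $(P')^\circ$ and $p_z'$. For a trial with $I'\le\alpha^3I/\{96(M+1)^4\}$ clusters, the squared Hellinger distance is at most $12I'r\le\alpha^2$. The total variation distance is then at most $\alpha$.

Since $(P')^\circ$ and $P'$ have the same cATE, a valid interval contains $cATE(P')$ with probability at least $1-2\alpha$ under $P^\circ$. Integrating over $\Theta$ proves the second property. ∎

## A.6 Proof of Theorem 3

### A.6.1 Upper bound

Under $\mathcal M_q$, expression (5.1) equals $\varphi(t\lambda)^2$. Lemma 2 gives
$$E|C_I|\le2E[\varphi(t_I\lambda_i)^2]+o(\ell^{-a}).$$
By (R), the measures $t^aP(t\lambda_i\in\cdot)$ converge vaguely on $[0,\infty)$ to $ca\,x^{a-1}dx$ as $t\to\infty$. They give $[0,x]$ mass at most $Cx^a$, uniformly in $t$ and $x$.

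By (F4), the integral of $\varphi^2$ over $(2^j,2^{j+1}]$ against these measures is at most $C2^{-j/2}$, uniformly in $t$. The tails are therefore uniformly negligible, and
$$t^aE[\varphi(t\lambda_i)^2]\longrightarrow c\int_0^\infty\varphi(x)^2\,ax^{a-1}dx=c\,\Gamma(a+1)^2 .$$
Since $t_I\sim\ell/4$ and $W_I\sim2c\,\Gamma(a+1)^2(4/\ell)^a$, part (a) follows. ∎

### A.6.2 Lower bound

Fix $\eta>\eta_0$ and $\delta\in(0,1)$. Put $\rho=\sqrt{1+\eta}$, and fix $\beta\in(\rho-1,\eta)$. Let $\vartheta$ be as in Lemma 3.

**Step 1: a gamma-like component of the law.** We claim that there is a polynomial $R\ge0$ with $R(0)\ge1-\delta$ and
$$R(\lambda)\,ca\lambda^{a-1}e^{-\eta\lambda}\le\gamma(\lambda)\qquad\text{for all }\lambda>0. \tag{A.2}$$

Let $\omega(\lambda)=\gamma(\lambda)e^{\eta\lambda}/(ca\lambda^{a-1})$, with $\omega(0)=1$. By (D), $\omega$ is continuous on $[0,\infty)$ and $\sqrt{\omega(\lambda)}\ge C^{-1}e^{\zeta\lambda}$ for some $\zeta>0$. Take a continuous, compactly supported function $\chi$ with $\chi(0)=1$ and $0\le\chi\le\sqrt\omega$.

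Polynomials multiplied by $e^{-\zeta\lambda}$ are dense in $C_0[0,\infty)$. Indeed, a finite signed measure that annihilates them has a Laplace transform vanishing to all orders at $\zeta$, and is therefore zero. Hence, for any $\delta'>0$, there is a polynomial $R_1$ with $|R_1-\chi|\le\delta'\sqrt\omega$. For small $\delta'$, the polynomial $R=R_1^2/(1+\delta')^2$ proves the claim.

**Step 2: hiding an atom.** Let $c_2=c\,\Gamma(a+1)\eta^{-a}$, so that $ca\lambda^{a-1}e^{-\eta\lambda}d\lambda=c_2\,dG_\eta$. For $2n\ge\deg R$, define
$$\Delta=c_2\,R\cdot(Q_n-G_\eta),\qquad P'=P+\Delta\otimes\pi .$$
By (F5), the moments of $\Delta$ vanish up to order $2n-\deg R$. In particular, $\Delta$ has total mass zero. By (A.2) and (D), $P'$ is nonnegative, so it is a probability law for $(\lambda_i,U_i)$.

Under $P'$, the event $\{\lambda_i=0\}$ has probability
$$w_n=\frac{c_2R(0)}{\binom{n+a}n}\sim R(0)\,c\,\Gamma(a+1)^2(\eta n)^{-a}. \tag{A.3}$$

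**Step 3: the atom cannot be detected.** Since $R(\lambda)\le Ce^{(\eta-\beta)\lambda/2}$, the exponential bound following (F5) shows that $\int e^{\beta\lambda}d|\Delta|\le C$ uniformly in $n$.

Let $\gamma_k=\int e^{-\lambda}(\lambda^k/k!)\,\gamma(\lambda)\,d\lambda$. On $[1,\infty)$ we have $\gamma(\lambda)\ge C^{-1}e^{-\eta\lambda}$, and hence $\gamma_k\ge C^{-1}\rho^{-2k}$.

The data from a cluster are generated from $(T_i,U_i,S_i)$ in the same way under $P$ and $P'$. On $\{T_i=k\}$, the two laws of $(T_i,U_i)$ differ by $\Delta_k\pi$, and the law under $P$ is at least $\gamma_k\pi$. By Lemma 3, the $\chi^2$ divergence for one cluster is at most
$$\sum_{k\ge0}\frac{\Delta_k^2}{\gamma_k}\le C\vartheta^{4n}.$$
Take
$$n=\Big\lceil\frac{(1+\delta)\,\ell}{4\log(1/\vartheta)}\Big\rceil .$$
The divergence is then $O(I^{-1-\delta})$, so the total variation distance between the two trials tends to zero.

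**Step 4: varying the effect in the atom.** For $\xi\in[-1,1]$, obtain $P_\xi$ from $P'$ by modifying only the clusters with $\lambda_i=0$. Give them rate $\lambda_i=I^{-2}$ and outcome distributions with $\tau_i=\xi$. Then $P_\xi\in\mathcal M_q$.

With probability at least $1-1/I$, none of the modified clusters recruits anyone. The trials under $P_\xi$ and $P$ are therefore within total variation distance $o(1)$, uniformly in $\xi$. As $\xi$ varies, $cATE(P_\xi)$ sweeps out an interval of length $2w_n$.

An interval $C_I'$ that is valid on $\mathcal M_q$ must contain each of these values with $P$-probability at least $1-\alpha-o(1)$. Using the two endpoints gives
$$P(|C_I'|\ge2w_n)\ge1-2\alpha-o(1).$$
Integrating over all the values gives $E|C_I'|\ge\{1-\alpha-o(1)\}\,2w_n$.

**Step 5: the constant.** By (A.3) and the choice of $n$,
$$\frac{2w_n}{W_I}\longrightarrow R(0)\Big\{\frac{\log(1/\vartheta)}{(1+\delta)\,\eta}\Big\}^a .$$
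As $\beta\uparrow\eta=\rho^2-1$, the two terms defining $\vartheta$ tend to $1/(2\rho-1)$ and $1/(2\rho+1)$. Hence $\log(1/\vartheta)/\eta\to\kappa(\eta)$.

The function $\kappa$ is continuous on $[0,\infty)$, and $R(0)\ge1-\delta$. Letting $\beta\uparrow\eta$, $\delta\downarrow0$ and $\eta\downarrow\eta_0$ proves part (b). ∎
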